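# Sharp rates and the critical dimension in smeary Central Limit Theorems on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the law of the sample Fréchet mean of a rotationally symmetric distribution on $S^d$. The error bounds are uniform in the dimension $d\ge4$, the sample size $n$, and the Hessian $\alpha\ge 0$ of the Fréchet function. We obtain (i) a rate for Tran's smeary Central Limit Theorem under its original hypotheses, which is $O(n^{-1/3})$ for $d\geq 6$; (ii) under uniform tail and variance bounds, the exact order $\min\{1,d/(n^{1/3}+n\alpha^2)\}$ of the error for large $d$ and $n$, so that the smeary limit law is accurate if and only if $d=o(n^{1/3})$; and (iii) under the same bounds, a corrected law with error $O(n^{-1/6})$ in all dimensions at once. In high dimension, uniqueness of the mean is proved rather than assumed.

*AMS Subject Classification:* 60F05, 62H11, 62E17

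## 1 Introduction

The Central Limit Theorem (CLT) for a Fréchet mean takes one of two forms. If the Fréchet function has a positive definite Hessian, the sample mean is asymptotically normal at scale $n^{-1/2}$ [BP05, BL17, HLW22]. If the Hessian vanishes, the scale is larger and the mean is called *smeary* [HH15, EH19, Elt22]. For rotationally symmetric densities on $S^d$ with $d\ge4$, Tran [Tra19] made the smeary limit explicit: at scale $n^{-1/6}$ it is the image of a Gaussian vector under a cube-root correction map. More recently, Nakabayashi [Nak26] derived nonstandard limits in great generality from a CLT for the gradient of the Fréchet function, and Pal [Pal26] found the sharp support radii for smeary local means on spheres.

These limit theorems fix the distribution and the dimension, and they give no error bound. Yet smeariness is known to become more pronounced as the dimension grows [EH19, Tra19, Elt22]. This raises a question: how large must a sample in dimension $d$ be for the smeary limit law to describe it? Berry–Esseen bounds for nonlinear statistics and M-estimators, such as [SZ22, CYZ26], concern Gaussian approximation of asymptotically linear statistics. To our knowledge, no rate has been published for a smeary CLT on spheres, even in fixed dimension.

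We answer the question for rotationally symmetric distributions. Under uniform tail and variance bounds, the error of the smeary CLT has exact order $\min\{1,d/n^{1/3}\}$ for large $d$ and $n$, and we find its leading constant (Theorem 2.6). The critical sample size is thus $d^3$, against $d$ in the classical case. The same theorem covers every Hessian between these two cases. For a fixed distribution we obtain rates under exactly the hypotheses of [Tra19] (Corollary 2.7).

The smeary law fails beyond the critical dimension because it ignores the fluctuation of the empirical Hessian. One scalar random factor accounts for this fluctuation. The resulting law is accurate with no restriction on $d$ (Theorem 2.5), and it gives a new fluctuation scale when $d\gg n^{1/3}$ (Corollary 2.8).

Uniqueness of the mean is a hypothesis in [Tra19], and [EH19, Elt22] verify it for particular families with an atom at the mean. We show that under our tail and variance bounds it follows, in high dimension, from nonnegativity of the Hessian (Proposition 2.4).

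The method is to condition on the distances of the observations from the mean. We expand the empirical gradient with dimension-free remainders (Sections 3 and 4.1), and then apply Stein's method twice on the product of spheres that carries the directions (Section 4.2). Obtaining Stein identities by integration by parts against eigenfunctions is an idea of [Mec09, NP09]. Using a second Stein equation to cancel the first-order error in a chi-square approximation is an idea found in [GPR17].

Rotational symmetry is used throughout. We do not claim that the rates are optimal in small dimensions.

## 2 Basic notations and principal results

### 2.1 Basic notations

Fix $p\in S^d$, $d\ge4$, and identify $T_pS^d$ with $\mathbb R^d$. Let $\mu$ be rotationally symmetric about $p$. It is the law of
$$X=\cos\Theta\;p+\sin\Theta\;U,$$
where the *radius* $\Theta\in[0,\pi]$ is independent of the *direction* $U$, which is uniform on $S^{d-1}$. The Fréchet function is $F(x)=\frac12\mathbb E\,\mathbf d^2(x,X)$. For an i.i.d. sample $X_1,\dots,X_n$, let $\bar\mu_n$ be a measurable minimizer of $F_n(x)=\frac1{2n}\sum_i\mathbf d^2(x,X_i)$, and set
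$$Z_n=\log_p\bar\mu_n,\qquad R=|Z_n|.$$
Ambiguities are resolved so that the law of $Z_n$ is rotation invariant. For instance, one may rotate the sample about $p$ at random, make the selection, and rotate back. Statements about $R$ hold for every selection.

For random vectors $Z,Z'$, let $D_{\mathcal C}(Z,Z')$ be the supremum of $|\mathbb P(Z\in E)-\mathbb P(Z'\in E)|$ over convex Borel sets $E$. Let $D_{\mathcal B}$ be the supremum over balls centered at $0$. A convex set meets each ray in an interval, so for rotation invariant laws
$$D_{\mathcal B}\le D_{\mathcal C}\le 2D_{\mathcal B}.\tag{2.1}$$

Set $g(\theta)=\theta\cot\theta$ and
$$a(\theta)=\frac{1+(d-1)g}{d},\qquad b(\theta)=\frac{d-1}{d(d+2)}\Big(3(d-3)(1-g)\cot^2\theta+(7-d)g-4\Big),$$
$$\alpha=\mathbb E\,a(\Theta),\qquad \beta=\mathbb E\,b(\Theta),\qquad \sigma^2=\mathbb E\,\Theta^2 .$$
When $\mu$ has a density, $\alpha$ and $\beta$ are the second and fourth derivatives $\alpha_d,\beta_d$ computed in [Tra19]. The tangent limit distribution is the law of $G\sim\mathcal N(0,\sigma^2I/d)$. The result we improve is the following.

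**Theorem 2.1** ([Tra19]). *Let $\mu$ be rotationally symmetric about its unique mean $p$, with a density that is bounded near $-p$.*

1. *If $\alpha=0$ and $\beta>0$, then $n^{1/6}Z_n\to(6/\beta)^{1/3}|G|^{-2/3}G$ in distribution.*
2. *If $\alpha>0$, then $n^{1/2}Z_n\to G/\alpha$ in distribution.*

To let $\mu$ and $d$ vary, we quantify these hypotheses. Fix $K\ge1$ and $q>3$.

**A1.** $\mathbb P(\pi-\Theta\le t)\le Kt^q$ for all $t>0$, $\operatorname{Var}\Theta\ge1/K$, and $\alpha\ge0$.

**A2.** $\max(\alpha,\beta)\ge1/K$, and $F(x)-F(p)\ge \mathbf d^4(x,p)/K$ for all $x\in S^d$.

No density is required. Constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $K$ and $q$.

**Definition 2.2.** Put $\gamma=\max(\beta,0)$. If $\alpha\ge1/K$, the choice $\gamma=0$ is also allowed. Let $\tau(s)=\alpha s+\gamma s^3/6$. The *correction map*, the *scale*, and the *mixing variance* are
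$$H(y)=\tau^{-1}(|y|)\frac y{|y|},\qquad r=\tau^{-1}\Big(\frac\sigma{\sqrt n}\Big),\qquad \eta^2=\operatorname{Var}\Big(\frac{r\,a(\Theta)}{\sigma}-\frac{\Theta^2}{2\sigma^2\sqrt n}\Big).$$
The influence of the cut locus is measured by
$$\omega(s)=\begin{cases}s^{q-3},&3<q<5,\\ s^2\log(e+1/s),&q=5,\\ s^2,&q>5.\end{cases}$$

**Remark 2.3.** We record three elementary facts, assuming A1 and A2.

1. We have $\alpha\le1$, $\sigma\asymp1$, and $\mathbb E|a(\Theta)|^3+\mathbb E|b(\Theta)|\lesssim\mathbb E(\pi-\Theta)^{-3}\lesssim1$. Also $|\beta-\gamma|\lesssim\alpha$, and $\tau(s)\asymp\alpha s+s^3$ on $[0,1]$. Hence
$$r^2\asymp\frac1{n^{1/3}+n\alpha^2},\qquad n^{-1/2}\lesssim r\lesssim n^{-1/6}.\tag{2.2}$$

2. The power series $1-g(\theta)=\theta^2/3+\cdots$ has nonnegative coefficients. So $a$ is decreasing and $|a(\theta)-a(\theta')|\ge|\theta-\theta'|^2/4$, which gives $\operatorname{Var}a(\Theta)\ge(\operatorname{Var}\Theta)^2/8$. Two decreasing functions of $\Theta$ have nonnegative covariance. Therefore
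$$\operatorname{Var}\big(t\,a(\Theta)-t'\Theta^2\big)\gtrsim t^2\qquad(t,t'\ge0).\tag{2.3}$$
In particular, $\eta\asymp r$.

3. Let $\chi=|G|/\sigma$. Write $\Gamma$, $\Psi$ and $\Psi_d$ for the distribution functions of $\chi$, $\log\chi$ and $\sqrt{2d}\log\chi$, and $\Phi$ for the standard normal one. Then $\Psi_d'$ is proportional to $e^{-E}$, where $E(x)=\frac d2(e^{2y}-1-2y)$ and $y=x/\sqrt{2d}$. We have $E\gtrsim\min(x^2,|x|)$ and $|E'|+|E''|\lesssim1+E$. As $d\to\infty$, $E\to x^2/2$ locally uniformly with derivatives. Hence
$$|\Psi_d^{(j)}(x)|\lesssim e^{-c|x|}\quad(j=1,2,3),\qquad \|\Psi_d-\Phi\|_\infty+\|\Psi_d''-\Phi''\|_\infty\xrightarrow[d\to\infty]{}0.\tag{2.4}$$
Moreover $\Gamma'(x)=\Psi'(0)x^{d-1}e^{-d(x^2-1)/2}$ for $x>0$, so
$$(1+|x|)^j|\Gamma^{(j)}(x)|\lesssim1\qquad\text{for }x\notin(\tfrac23,\tfrac32),\ j=1,2.\tag{2.5}$$

### 2.2 Main results

#### 2.2.1 Uniqueness of the Fréchet mean

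In high dimension, assumption A2 is redundant.

**Proposition 2.4.** *There are $d_0$ and $K'$, depending only on $K$ and $q$, such that for $d\ge d_0$ assumption A1 implies A2 with $K'$ in place of $K$. In particular, $p$ is the unique Fréchet mean, and $\alpha=0$ forces $\beta\ge1/K'$.*

The proof is in Section 3.2.

#### 2.2.2 Central Limit Theorems and the critical dimension

Let $N$ be a standard normal variable independent of $G$. Our main theorem replaces the tangent Gaussian $G$ by the scale mixture $e^{\eta N}G$. It is proved in Section 4.

**Theorem 2.5.** *Under A1 and A2, for all $d\ge4$ and $n\ge1$,*
$$D_{\mathcal C}\Big(Z_n,\;H\big(e^{\eta N}G/\sqrt n\big)\Big)\le C\,\omega(r)\min\{\sqrt d,\,1/r\}.$$
*For $q>5$ the right side is $C\min\{\sqrt d\,r^2,r\}$, which is $O(n^{-1/6})$ uniformly in $d$.*

This determines the error of the uncorrected CLT. Set
$$\mathcal E=D_{\mathcal B}\big(Z_n,H(G/\sqrt n)\big),\qquad \Pi(t)=\sup_x\big|\Phi(x)-\Phi(x/\sqrt{1+t})\big|.$$
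Note that $\Pi(t)\asymp\min(1,t)$, that $\Pi(t)\sim t/\sqrt{8\pi e}$ as $t\to0$, and that $\Pi(t)\to\frac12$ as $t\to\infty$.

**Theorem 2.6.** *Assume A1 and A2.*

1. *For all $d\geq4$ and $n\geq 1$, $\ \mathcal E\le C\big(dr^2+\sqrt d\,\omega(r)\big)$.*
2. *If $q>5$, then $\mathcal E=(1+o(1))\,\Pi(2d\eta^2)$ as $\min(d,n)\to\infty$, uniformly in $\mu$. In particular, for $d,n\ge C$,*
$$\mathcal E\asymp\min\Big\{1,\frac d{n^{1/3}+n\alpha^2}\Big\}.$$
3. *Let $q>4$, and let $d$ and $\mu$ depend on $n\to\infty$. Then $\mathcal E\to0$ if and only if $d=o(n^{1/3}+n\alpha^2)$.*

*Proof.* Put $\lambda^2=2d\eta^2\asymp dr^2$. Since $\tau$ is increasing, the $D_{\mathcal B}$-distance between the corrected and uncorrected laws is
$$\mathcal E^*=\sup_x|\mathbb E\Psi_d(x+\lambda N)-\Psi_d(x)|.$$
For any $C^2$ function $f$, we have $|\mathbb Ef(x+\lambda N)-f(x)|\le\min\{2\|f\|_\infty,\lambda^2\|f''\|_\infty\}$. Take $f=\Psi_d$ and $f=\Psi_d-\Phi$, and use (2.4). This gives
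$$\mathcal E^*\lesssim\lambda^2,\qquad \mathcal E^*=(1+o(1))\Pi(\lambda^2)\quad\text{as }d\to\infty,\text{ uniformly in }\lambda.$$
Theorem 2.5 bounds $|\mathcal E-\mathcal E^*|$, and claim 1 follows. Claim 2 follows from
$$\min\{\sqrt d\,r^2,r\}\le\max\{d^{-1/2},r\}\min\{dr^2,1\}.$$
For claim 3, note that $|\mathcal E-\mathcal E^*|\lesssim\omega(r)/r\to0$. If $dr^2\to0$, then $\mathcal E^*\to0$. If $dr^2$ stays away from $0$ along a subsequence, then $d\to\infty$ along it, and $\mathcal E^*$ stays away from $0$ too. ∎

For a fixed distribution, no hypothesis has to be added to Theorem 2.1.

**Corollary 2.7.** *Under the hypotheses of Theorem 2.1, the convergence holds in $D_{\mathcal C}$ at least at the following rates, with constants depending on $\mu$.*

| | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|
| $\alpha=0<\beta$ | $n^{-1/6}$ | $n^{-1/3}\log n$ | $n^{-1/3}$ |
| $\alpha>0$ | $n^{-1/2}$ | $n^{-1}\log n$ | $n^{-1}$ |

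*Proof.* A1 holds with $q=d$ and some $K$. The growth bound in A2 holds near $p$ by Eq. (3.4) below, and elsewhere by uniqueness and compactness. Apply Theorem 2.6(1) and (2.1), with $\gamma=0$ if $\alpha>0$. ∎

The next corollary describes the smeary mean on both sides of the critical dimension.

**Corollary 2.8.** *Assume A1 with $\alpha=0$ and $q>4$, and let $d,n\to\infty$ in any manner. Then $r=(6\sigma/\beta)^{1/3}n^{-1/6}$ and*
$$\frac{3\,(R/r-1)}{\sqrt{\dfrac1{2d}+\dfrac{r^2}{\sigma^2}\operatorname{Var}(\Theta\cot\Theta)}}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

*Proof.* A2 holds by Proposition 2.4. By Theorem 2.5, the Kolmogorov distance between $3\log(R/r)$ and $\log\chi+\eta N$ tends to $0$. Now use (2.4) and $\eta^2\sim r^2\operatorname{Var}g(\Theta)/\sigma^2$. ∎

Thus $R$ fluctuates about $r$ at scale $n^{-1/6}d^{-1/2}$ for $d\ll n^{1/3}$, and at scale $n^{-1/3}$ for $d\gg n^{1/3}$. A centered ball that has probability $\Phi(z)$ under the law in Theorem 2.1(1) has true probability $\Phi\big(z/\sqrt{1+2d\eta^2}\big)+o(1)$. For $d\gg n^{1/3}$ this tends to $\frac12$ at every nominal level.

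**Example 2.9.** Let $\Theta$ be uniform on $[\pi/6,\pi/4]$ with probability $1-m$, and uniform on $[3\pi/4,5\pi/6]$ with probability $m$. Uniformly in $d\ge4$, we have $a\asymp1$ on the first interval and $-a\asymp1$ on the second. So $\alpha=0$ for some $m=m_d$ bounded away from $0$ and $1$, and A1 holds with $q=6$ and $K$ independent of $d$. The measure has a bounded density that vanishes near both poles. For large $d$ its global mean is unique and smeary. For large $d$ and $n$, the error of its smeary CLT has exact order $\min\{1,d/n^{1/3}\}$.

## 3 Derivative bounds for the squared distance function

Write $\psi=\pi-\theta$, and inside expectations $\psi=\pi-\Theta$. Summing the tail bound in A1 over dyadic ranges of $\psi$ gives, for $0<s\le1$,
$$\mathbb E\min\Big\{\frac{s^3}{\psi^3},\frac{s^5}{\psi^5}\Big\}\lesssim s^3\omega(s),\qquad \mathbb E\min\Big\{\frac{s^2}{\psi^2},\frac{s^4}{\psi^4}\Big\}\lesssim s^2\omega(s)\le\omega(s)^2.\tag{3.1}$$
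Note also that $\omega$ is increasing and $\omega(s)/s^2$ is nonincreasing.

### 3.1 Dimension-free expansion of the gradient

Let $h(t)=\frac12\arccos^2t$. For $\theta\in[0,\pi)$, $u\in S^{d-1}$ and $z\in\mathbb R^d$, set
$$\rho(z)=\tfrac12\mathbf d^2(\exp_pz,\ \cos\theta\,p+\sin\theta\,u)=L(\langle z,u\rangle,|z|^2),$$
where
$$L(x,y)=h\Big(\cos\theta\cos\sqrt y+x\sin\theta\,\frac{\sin\sqrt y}{\sqrt y}\Big).$$
Define the remainder
$$e(z;\theta,u)=\nabla\rho(z)+\theta u-g(\theta)z-(1-g(\theta))\langle z,u\rangle u.$$

**Proposition 3.1.** *Let $s>0$.*

1. *If $s\le\psi/2$, there is $f:\mathbb R^4\to\mathbb R$, depending only on $s$ and $\theta$, with $f(0)=0$ and Lipschitz constant $O(s^2/\psi^2)$, such that*
$$\langle e(sv;\theta,u),v'\rangle=f\big(\langle v,u\rangle,\langle v',u\rangle,|v|^2,\langle v,v'\rangle\big)\qquad(|v|,|v'|\le1).$$
2. *If $|z|\le\psi/2$, then $\mathbb E\,e(z;\theta,U)=\frac16b(\theta)|z|^2z+O(|z|^5/\psi^5)$.*
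3. *If $s>\psi/2$, $|z|\le s$, and $\rho$ is differentiable at $z$, then $|e(z;\theta,u)|\lesssim s/\psi$.*

*Proof.* The function $h$ is analytic on $(-1,1]$, and near $-1$ it is analytic in $\sqrt{1+t}$. So $|h^{(m)}(t)|\lesssim(1+t)^{1/2-m}$ for $1\le m\le6$.

On the convex set $x^2\le y\le\psi^2/4$, the argument $t$ of $h$ is the cosine of a distance at most $\pi-\psi/2$, so $1+t\gtrsim\psi^2$. This argument is affine in $x$, and differentiating it in $x$ produces a factor $\sin\theta\le\psi$. The chain rule therefore gives
$$|\partial_x^j\partial_y^kL|\lesssim\psi^{1-j-2k}\qquad(1\le j+k\le6).\tag{3.2}$$

At the origin, $L_x=-\theta$, $L_{xx}=1-g$ and $2L_y=g$. Thus $e=e_1u+e_2z$, where
$$e_1=L_x-L_x(0)-L_{xx}(0)x,\qquad e_2=2(L_y-L_y(0)).$$
For $x^2\le y\le s^2\le\psi^2/4$, Eq. (3.2) gives
$$|e_1|\lesssim\frac{s^2}{\psi^2},\qquad |\partial_xe_1|+|e_2|\lesssim\frac s{\psi^2},\qquad|\partial_ye_1|+|\partial_xe_2|\lesssim\frac1{\psi^2},\qquad|\partial_ye_2|\lesssim\frac1{\psi^3}.$$
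So $f(x,x',y,y')=e_1(sx,s^2y)x'+s\,e_2(sx,s^2y)y'$ is $O(s^2/\psi^2)$-Lipschitz on $\{x^2\le y\le1,\ |x'|,|y'|\le1\}$. A Lipschitz extension to $\mathbb R^4$ proves claim 1.

Let $\xi$ be a coordinate of $U$ and put $\bar L(s)=\mathbb E L(s\xi,s^2)$, so that the average of $\rho(z)$ over $u$ is $\bar L(|z|)$. The function $\bar L$ is even, and $|\bar L^{(6)}|\lesssim\psi^{-5}$ on $[0,\psi/2]$ by (3.2). We have $\bar L''(0)=a(\theta)$ and $\bar L^{(4)}(0)=b(\theta)$, as computed in [Tra19]. To check the second identity, use $\mathbb E\xi^2=1/d$ and $\mathbb E\xi^4=3/(d(d+2))$ to get, at $t=\cos\theta$,
$$\bar L^{(4)}(0)=th'+\Big(3t^2-\frac{4(1-t^2)}d\Big)h''-\frac{6t(1-t^2)}dh'''+\frac{3(1-t^2)^2}{d(d+2)}h''''.$$
Then substitute $th'=-g$, the identity $(1-t^2)h''-th'=1$, and its first two derivatives. Claim 2 is now Taylor's formula for $\bar L'$.

Claim 3 follows from $|\nabla\rho|\le\pi$ and $|g|\lesssim1/\psi$. ∎

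### 3.2 Global behavior of the Fréchet function

For $0<s\le1$,
$$\Big|\bar L(s)-\bar L(0)-\frac{a s^2}2-\frac{bs^4}{24}\Big|\lesssim s\min\Big\{\frac{s^3}{\psi^3},\frac{s^5}{\psi^5}\Big\}.\tag{3.3}$$
If $s\le\psi/2$, this is Taylor's formula. Otherwise it holds because $\bar L$ is $\pi$-Lipschitz, $|a|\lesssim\psi^{-1}$ and $|b|\lesssim\psi^{-3}$. By (3.1), A1 alone implies that for $s=\mathbf d(x,p)\le1$,
$$F(x)-F(p)=\frac{\alpha s^2}2+\frac{\beta s^4}{24}+O(s^4\omega(s)).\tag{3.4}$$

*Proof of Proposition 2.4.* We use three inequalities:
$$h''(\cos\theta)=\frac{1-g(\theta)}{\sin^2\theta}\ge\frac13,\qquad \mathbb E\cos^2\Theta\ge\frac4{\pi^2}\operatorname{Var}\Theta\ge c_0:=\frac4{\pi^2K},\qquad -\frac1{d-1}\le\mathbb Eg(\Theta)\le\alpha .$$
The last holds because $\mathbb Eg(\Theta)=(d\alpha-1)/(d-1)$ and $0\le\alpha\le1$. For large $d$ they give
$$\beta\ge\frac{d-1}{d(d+2)}\big((d-3)c_0-(d-7)\alpha-4\big)\ge\frac{c_0}2-\alpha.$$
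Hence $\max(\alpha,\beta)\ge c_0/4$. By (3.4), there is also $s_0>0$, independent of $d$, such that $F(x)-F(p)\ge c_0s^4/96$ for $s\le s_0$.

For arbitrary $s$, apply Jensen's inequality in $U$ and then expand $h$ at $\cos\Theta$:
$$F(x)\ge\mathbb Eh(\cos s\cos\Theta)\ge F(p)-\frac{1-\cos s}{d-1}+\frac{c_0}6(1-\cos s)^2.$$
For $s\ge s_0$ and large $d$, this is at least $F(p)+c_0(1-\cos s_0)^2/12$. ∎

## 4 Behavior of sample Fréchet means and CLT on spheres

This section proves Theorem 2.5. Assume A1 and A2, and write $\omega_n=\omega(r)$. The theorem is trivial for bounded $n$, so we take $n$ large in terms of $K$ and $q$. Then $1/n\lesssim r^2\le\omega_n$.

### 4.1 Expansion of the empirical gradient

We start with a standard form of the contraction principle; see [LT91] for the tools in its proof.

**Lemma 4.1.** *Let $U_1,\dots,U_n$ be independent random unit vectors in a Euclidean space. Let $f_i:\mathbb R^4\to\mathbb R$ be $c_i$-Lipschitz with $f_i(0)=0$, and put $\bar c^{\,2}=\frac1n\sum c_i^2$. Evaluate $f_i$ at $(\langle v,U_i\rangle,\langle v',U_i\rangle,t,t')$. Then*
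$$\sup_{|v|,|v'|,|t|,|t'|\le1}\Big|n^{-1/2}\sum_i(f_i-\mathbb Ef_i)\Big|$$
*has mean $O(\bar c)$ and is an $O(\bar c)$-Lipschitz function of $(U_1,\dots,U_n)$. The same holds for the supremum over any subset of the parameters.*

*Proof.* The Lipschitz bound is the Cauchy–Schwarz inequality. For the mean, symmetrization and $f_i(0)=0$ reduce the problem to bounding $\mathbb E\sup n^{-1/2}\sum N_if_i$, with independent standard normal $N_i$. Given the $U_i$, the Sudakov–Fernique inequality bounds this by the expected supremum of
$$n^{-1/2}\sum_ic_i\big(N_{i1}\langle v,U_i\rangle+N_{i2}\langle v',U_i\rangle+N_{i3}t+N_{i4}t'\big),$$
which is at most $4\bar c$. ∎

The function $h(\max(t,n^{-1/2}-1))$ is $O(n^{1/4})$-Lipschitz and differs from $h$ by $O(n^{-1/4})$. Lemma 4.1, applied to the $X_i$, thus gives $\mathbb E\sup|F_n-F|\lesssim n^{-1/4}$. By A2, the event $R>\delta$ forces $\sup|F_n-F|\ge\delta^4/(2K)$. The bounded differences inequality yields, for each fixed $\delta>0$,
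$$\mathbb P(R>\delta)\le C_\delta e^{-c_\delta n}.\tag{4.1}$$

Write $\Theta_i,U_i$ for the radius and direction of $X_i$, and $\psi_i=\pi-\Theta_i$. Set
$$W=\frac1{\sqrt n}\sum_i\Theta_iU_i,\qquad B=\frac1{\sqrt n}\sum_i(1-g(\Theta_i))\Big(U_iU_i^{\top}-\frac Id\Big),\qquad\sigma_n^2=\frac1n\sum_i\Theta_i^2,$$
$$A=\frac1{\sqrt n}\sum_i(a(\Theta_i)-\alpha),\qquad A'=\sqrt n(\sigma_n^2-\sigma^2),\qquad\tau_n(s)=\sqrt n\,\tau(s)+As.$$

For fixed radii, call a nonnegative function on $(S^{d-1})^n$ *tame* if its mean and its Lipschitz constant are $O(1)$. This product of spheres satisfies the Poincaré inequality
$$\operatorname{Var}f\le\frac{\mathbb E|\nabla f|^2}{d-1},\tag{4.2}$$
which implies exponential concentration of Lipschitz functions [Led01]. So each moment of a tame function is $O(1)$.

**Proposition 4.2.** *There are constants $\delta,\epsilon_0>0$ and a function $\Lambda\ge1+|A|+|A'|$ of the radii with the following properties.*

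1. *$\Lambda\le\Lambda_1+\Lambda_2$, where $\Lambda_1$ depends on the first $\lfloor n/2\rfloor$ radii, $\Lambda_2$ depends on the others, and $\mathbb E\Lambda_j^2\lesssim1$.*
2. *For $0<\epsilon\le\epsilon_0$, the event*
$$\mathcal G=\Big\{\omega_n\Lambda^2\le\epsilon,\ \ \frac1n\sum_i\psi_i^{-2}\le\mathbb E\psi^{-2}+1\Big\}$$
*satisfies $\mathbb P(\mathcal G^c)\lesssim\omega_n/\epsilon$.*
3. *For radii in $\mathcal G$ there is a tame $M\ge1+|W|+\|B\|$ such that, whenever $Z_n=R\hat v$ with $|\hat v|=1$ and $R\le\delta$,*
$$\big|W-\tau_n(R)\hat v-RB\hat v\big|\lesssim\omega_n\Lambda M^5.\tag{4.3}$$

*Proof.* Let $s_k=2^kr$ for those $k\ge0$ with $s_k\le1$, and let $I_k=\{i:\psi_i\ge2s_k\}$. Consider the functions of $\theta$
$$f_{k1}=\frac{s_k}\psi\mathbf 1_{\psi<2s_k},\qquad f_{k2}=s_k^3\,b\,\mathbf 1_{\psi\ge2s_k},\qquad f_{k3}=\frac{s_k^5}{\psi^5}\mathbf 1_{\psi\ge2s_k}.$$
By (3.1),
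$$\mathbb Ef_{k1}+|\mathbb Ef_{k2}-\beta s_k^3|+\mathbb Ef_{k3}\lesssim s_k^3\omega(s_k).\tag{4.4}$$
Again by (3.1), the variables
$$\zeta_k=\sum_{j=1}^3\Big|n^{-1/2}\sum_i\big(f_{kj}(\Theta_i)-\mathbb Ef_{kj}\big)\Big|,\qquad\lambda_k=\Big(\frac1n\sum_{i\in I_k}\frac{s_k^4}{\psi_i^4}\Big)^{1/2}$$
have $L^2$ norms $O(\omega(s_k))$. Define
$$\Lambda=1+|A|+|A'|+\sum_k\big(2^{-k}\omega_n^{-1/2}+8^{-k}\omega_n^{-1}\big)(\zeta_k+\lambda_k).$$
Since $\omega(s_k)\le4^k\omega_n$, the $k$-th summand has $L^2$ norm $O(\omega(s_k)^{1/2}+2^{-k})$. These norms have bounded sum. Restricting every sum over $i$ to one half of the sample defines $\Lambda_1,\Lambda_2$ and proves claim 1.

For claim 2, Markov's inequality handles the first condition. For the second, truncate at $\psi=s:=n^{-1/2}$. The union bound and Chebyshev's inequality bound the probability of failure by
$$n\,\mathbb E\min\{1,s^4/\psi^4\}\lesssim\omega(s)\lesssim\omega_n.$$

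Now fix radii in $\mathcal G$, and let $\mathbb E_U$ denote expectation over the directions. Put
$$M_k=\sup_{|z|\le s_k}\Big|n^{-1/2}\sum_{i\in I_k}\big(e(z;\Theta_i,U_i)-\mathbb E_Ue(z;\Theta_i,U_i)\big)\Big|.$$
By Proposition 3.1(1) and Lemma 4.1, $M_k$ has mean and Lipschitz constant $O(\lambda_k)$. On $\mathcal G$ we have $\lambda_k\lesssim s_k$, and Lemma 4.1 shows that $|W|$ and $\|B\|$ are tame. So
$$M=1+|W|+\|B\|+\sum_{k:\,I_k\ne\emptyset}\big(1+2^{-k}/\lambda_k\big)M_k$$
is tame.

No observation is antipodal to $\bar\mu_n$ (cf. [LB14]). Otherwise the one-sided derivatives of $F_n$ at $\bar\mu_n$ in two opposite directions would have a negative sum. Hence the gradient of $F_n\circ\exp_p$ vanishes at $Z_n$, which means
$$W=(\sqrt n\,\alpha+A)Z_n+BZ_n+n^{-1/2}\sum_ie(Z_n;\Theta_i,U_i).$$
Suppose $R\le\delta\le\frac12$, and let $k\geq 0$ be minimal with $R\le s_k$. Apply Proposition 3.1(2) for $i\in I_k$ and Proposition 3.1(3) for $i\notin I_k$. Using (4.4), $s_k^3\lesssim\tau(s_k)$ and $|\beta-\gamma|\lesssim\alpha$, we obtain
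$$|W-\tau_n(R)\hat v-RB\hat v|\lesssim M_k+\zeta_k+\sqrt n\,\tau(s_k)\omega(s_k).\tag{4.5}$$

We claim that $2^k\lesssim M$. This is clear for $k=0$. For $k\ge1$ we have $s_k\le2R$, so $\tau(s_k)\le8\tau(R)$. On $\mathcal G$ we also have $R|A|+\zeta_k\le2\sqrt\epsilon\,2^k$. Thus (4.5) gives
$$\sqrt n\,\tau(s_k)\lesssim M+\sqrt\epsilon\,2^k+\omega(2\delta)\sqrt n\,\tau(s_k).$$
Since $\sqrt n\,\tau(s_k)\ge\sigma2^k$, the claim follows once $\delta$ and $\epsilon_0$ are small.

Finally,
$$M_k\le16^k\omega_n\Lambda M,\qquad\zeta_k\le8^k\omega_n\Lambda,\qquad\sqrt n\,\tau(s_k)\omega(s_k)\le32^k\sigma\omega_n.$$
Inserting these bounds in (4.5) proves (4.3). ∎

### 4.2 The law of the sample mean given the radii

In this subsection the radii $\theta_i=\Theta_i$ are fixed in $\mathcal G$. Probabilities, expectations and norms refer to the directions only. Put $\epsilon_n=\omega_n\Lambda^2$. Decreasing $\epsilon_0$ if necessary, we have $\epsilon_n\le1$ and $\sigma_n\asymp1$. No constant below depends on $\epsilon\le\epsilon_0$. Our goal is the following.

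**Proposition 4.3.** *For $s>0$ put $x_n=\tau_n(s)/\sigma_n$, and let $\epsilon_n'=C\epsilon_n+\mathbb P(R>\delta)$. Then*
$$\Gamma(x_ne^{-C\epsilon_n})-\epsilon_n'\le\mathbb P(R\le s)\le\Gamma(x_ne^{C\epsilon_n})+\epsilon_n'.$$

#### 4.2.1 A vector field that dilates $W$

Set
$$\ell=\log(|W|/\sigma_n),\qquad v=W/|W|,\qquad w(y)=1+e^{-2y/3},\qquad c_*=\frac d{(d-1)\sigma_n^2}.$$
On $(S^{d-1})^n$ consider the vector field $V=\frac{c_*}2\nabla|W|^2$. Its components are
$$V_i=c_*n^{-1/2}\theta_i\big(W-\langle W,U_i\rangle U_i\big),$$
so $|V|\lesssim|W|\le M$. The function $|W|^2-\sigma_n^2=\frac1n\sum_{i\ne j}\theta_i\theta_j\langle U_i,U_j\rangle$ is an eigenfunction of the Laplacian with eigenvalue $-2(d-1)$. Hence $\operatorname{div}V=d(1-e^{2\ell})$, and for Lipschitz $f$,
$$\mathbb E\big[Vf+d(1-e^{2\ell})f\big]=0.\tag{4.6}$$
Put
$$\tilde B=c_*n^{-1/2}\sum_i\theta_i^2(U_iU_i^\top-I/d),\qquad Q=\langle Bv,v\rangle,\qquad\tilde Q=\langle\tilde Bv,v\rangle.$$
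Then $VW=\frac{c_*}n\sum_i\theta_i^2(I-U_iU_i^\top)W=W-n^{-1/2}\tilde BW$. Consequently
$$V\ell=1-n^{-1/2}\tilde Q\in\Big[0,\frac d{d-1}\Big],\qquad|Vv|\le n^{-1/2}\|\tilde B\|.\tag{4.7}$$

**Lemma 4.4.** *After replacing $M$ by a larger tame function, the following hold.*

1. *$\mathbb E[M^mw(\ell)^4]\lesssim1$ for each fixed $m$.*
2. *$|\mathbb EQ|\lesssim n^{-1/2}$, and $\Xi=Q-\mathbb EQ$ satisfies*
$$|\Xi|\lesssim M,\qquad|V\Xi|\lesssim n^{-1/2}M^2,\qquad\|w(\ell)\Xi\|_2\lesssim d^{-1/2}.$$
*The same holds for $\tilde Q$ and $\tilde\Xi=\tilde Q-\mathbb E\tilde Q$.*
3. *The variable $\Omega_0=M^5w(\ell)^2$ satisfies $\|\Omega_0\|_2+\|V\Omega_0\|_2+\sqrt d\,\|\Omega_0-\mathbb E\Omega_0\|_2\lesssim1$.*

*Proof.* Apply (4.6) to $f=\min(e^{-k\ell},m)$. By (4.7), $Vf\ge-\frac{kd}{d-1}f$. Letting $m\to\infty$ gives
$$\Big(1-\frac k{d-1}\Big)\mathbb Ee^{-k\ell}\le\mathbb Ee^{(2-k)\ell}\qquad(2\le k<d-1).$$
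Taking $k=2$ and then $k=2.9$ shows $\mathbb Ee^{-2\ell}\le3$ and $\mathbb Ee^{-2.9\ell}\lesssim1$. In particular $W\neq 0$ almost surely. Since $8/3<2.9$, Hölder's inequality proves claim 1. For $d\ge8$ we may also take $k=4$ and $k=6$, which gives
$$\mathbb E[M^me^{-5\ell}]\lesssim1\qquad(d\ge8).\tag{4.8}$$
Below we use (4.2) and (4.6) for functions that are only locally Lipschitz on $\{W\ne0\}$. This is justified by multiplying by a fixed smooth cutoff of $\ell+m$ and letting $m\to\infty$. The moment bounds just proved provide the domination.

Put $\xi_i=\langle v,U_i\rangle$. Both $Q$ and $\tilde Q$ have the form $n^{-1/2}\sum c_i(\xi_i^2-1/d)$ with $\frac1n\sum c_i^2\lesssim1$, so it is enough to treat $Q$. We have
$$VQ=2\langle Bv,Vv\rangle+\frac{2c_*|W|}n\sum_ic_i\theta_i(\xi_i-\xi_i^3).$$
Add to $M$ the variable $\|\tilde B\|$ and, for both choices of $(c_i)$, the variable
$$\sup_{|u|\le1}\Big|n^{-1/2}\sum_ic_i\theta_i\big(\langle u,U_i\rangle-\langle u,U_i\rangle^3\big)\Big|.$$
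The summands are centered, so these additions are tame by Lemma 4.1. Now $|\Xi|\lesssim M$ and $|V\Xi|\lesssim n^{-1/2}M^2$.

To bound $\mathbb EQ$, let $W_i=W-\theta_iU_i/\sqrt n$, $t=\theta_i/(\sqrt n|W_i|)$ and $\xi=\langle W_i/|W_i|,U_i\rangle$. Then $1-\xi_i^2=(1-\xi^2)/(1+2t\xi+t^2)$, so
$$|\xi_i^2-\xi^2-2t\xi(1-\xi^2)|\lesssim t^2.$$
This follows by expansion for $t\le\frac14$ and is trivial otherwise. The variable $\xi$ is symmetric and independent of $t$, with $\mathbb E\xi^2=1/d$. The negative moment bound, applied with $\theta_i$ replaced by $0$, gives $\mathbb Et^2\lesssim1/n$. Thus $\mathbb E\xi_i^2=1/d+O(1/n)$, and $|\mathbb EQ|\lesssim n^{-1/2}$.

We have $|V\Omega_0|\lesssim M^6w(\ell)^2$, so claim 1 bounds $\|\Omega_0\|_2$ and $\|V\Omega_0\|_2$. It remains to prove the two bounds involving $\sqrt d$. For $d<8$ they follow from claim 1. For $d\ge8$, note that $W$ is $\sigma_n$-Lipschitz, so $|\nabla\ell|\le e^{-\ell}$ and $|\nabla Q|\lesssim M(1+e^{-\ell})$. The gradients of $\Xi$, $w(\ell)\Xi$ and $\Omega_0$ are therefore $O(M^5(1+e^{-7\ell/3}))$. By (4.2) and (4.8), all three variances are $O(1/d)$. Finally, $|\mathbb E\,w(\ell)\Xi|\le\|w(\ell)\|_2\|\Xi\|_2\lesssim d^{-1/2}$. ∎

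#### 4.2.2 The Stein equation of $\log\chi$

**Lemma 4.5.** *Let $\varphi$ be continuous with $|\varphi|\le w$, and put $\bar\varphi=\int\varphi\,d\Psi$. There is a $C^1$ function $f$ with*
$$f'(y)+d(1-e^{2y})f(y)=\varphi(y)-\bar\varphi,\qquad|f'(y)|+\sqrt d\,(1+e^{2y})|f(y)|\lesssim w(y).$$
*If $|\varphi|\le1$, the bound holds with $1$ in place of $w$.*

*Proof.* We have $|\bar\varphi|\lesssim1$, and $\Psi'(y)$ is proportional to $\exp(dy-de^{2y}/2)$. Take
$$f(y)=\frac1{\Psi'(y)}\int_{-\infty}^y(\varphi-\bar\varphi)\,d\Psi=-\frac1{\Psi'(y)}\int_y^\infty(\varphi-\bar\varphi)\,d\Psi .$$
Let $\lambda=e^{2y}$, $x\ge0$ and $m(x)=x-(1-e^{-2x})/2$. Then $m(x)\le x\le m(x)+\frac12$ and $m(x)\gtrsim\min(x,x^2)$. For $y\le0$,
$$\frac{\Psi'(y-x)}{\Psi'(y)}=e^{-d[(1-\lambda)x+\lambda m(x)]}\le e^{-d(1-\lambda)x/2-dm(x)/2},\qquad \frac{w(y-x)}{w(y)}\le e^{x}\le e^{1/2+dm(x)/4}.$$
For $y\ge0$, we have $\Psi'(y+x)/\Psi'(y)\le e^{-d(\lambda-1)x-dx^2}$ and $w(y+x)\le w(y)$. Integrating over $x$ gives in both cases
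$$|f(y)|\lesssim\frac{w(y)}{\sqrt d+d|1-\lambda|}.$$
This and the differential equation give the stated bounds. The case $|\varphi|\le 1$ is the same without the weight. ∎

#### 4.2.3 Proof of Proposition 4.3

*Step 1: reduction to a scalar expansion.* Define
$$\kappa(y)=\frac{\tau^{-1}(\sigma_ne^y/\sqrt n)}{\sigma_ne^y}.$$
The ratio $s\tau'(s)/\tau(s)$ lies in $[1,3]$ and has bounded derivative with respect to $\log s$. Hence
$$|\kappa|+|\kappa'|+|\kappa''|\lesssim r\,w.\tag{4.9}$$
Let $\Omega=C_1\epsilon_n\Omega_0$ with a large constant $C_1$. We show that on $\{R\le\delta,\ \Omega\le1\}$,
$$\tau_n(R)>0\qquad\text{and}\qquad\Big|\log\frac{\tau_n(R)}{\sigma_n}-\ell+\kappa(\ell)\Xi\Big|\le\Omega.\tag{4.10}$$

Let $\nu_1=\kappa(\ell)(|A|+\|B\|)$, let $\nu_2$ be the left side of (4.3) divided by $|W|$, and let $\nu=\nu_1+\nu_2$. By (4.3) and (4.9), $\nu_1^2+\nu_2\lesssim\epsilon_n\Omega_0$. So $\nu\le1/10$ if $C_1$ is large.

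Put $t=\sqrt n\,\tau(R)$. Concavity of $\tau^{-1}$ gives $R\le\kappa(\ell)\max(|W|,t)$, and hence $|W-t\hat v|\le\nu\max(|W|,t)$. It follows that
$$t=|W|(1+O(\nu)),\qquad|v-\hat v|\lesssim\nu,\qquad R=|W|\kappa(\ell)(1+O(\nu)).$$
Take the inner product of the vector in (4.3) with $\hat v$. Since $\langle v,\hat v\rangle=1-O(\nu^2)$, we get
$$\tau_n(R)/|W|=1-\kappa(\ell)Q+O(\nu_1^2+\nu_2).$$
Here $|\kappa(\ell)Q|\le\nu_1$ and $|\kappa(\ell)\mathbb EQ|\lesssim r^2w(\ell)$. Taking logarithms proves (4.10) for large $C_1$.

*Step 2: a weighted Stein identity.* For either sign, put
$$\Delta_0=-\kappa(\ell)\Xi\pm(\Omega-\mathbb E\Omega),\qquad\Delta=\max(-1,\min(\Delta_0,1)),\qquad Y=Y^\pm=\ell+\Delta.$$
Then $w(Y)\asymp w(\ell)$, and
$$V\Delta_0=-\kappa'(\ell)(V\ell)\,\Xi-\kappa(\ell)V\Xi\pm V\Omega.\tag{4.11}$$
Lemma 4.4, (4.7) and (4.9) give
$$\sqrt d\,\|\Delta_0\|_2+\|V\Delta_0\|_2+\|1-VY\|_2\lesssim\sqrt{\epsilon_n}.\tag{4.12}$$
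Let $\varphi$ and $f$ be as in Lemma 4.5, and write $f_1=f'$ and $f_2(y)=\sqrt d\,e^{2y}f(y)$. For $T\in\{1,\Xi,\tilde\Xi\}$, apply (4.6) to $Tf(Y)$ and use the Stein equation. This yields
$$\mathbb E\big[T(\varphi(Y)-\bar\varphi)\big]=\mathbb E\Big[Tf_1(Y)(1-VY)+Tf_2(Y)\sqrt d\,(e^{-2\Delta}-1)-f(Y)\,VT\Big].\tag{4.13}$$
Take first $T=\Xi$ or $T=\tilde\Xi$, both of which are centered. The Cauchy–Schwarz inequality, Lemma 4.4 and (4.12) show that
$$|\mathbb E\,\Xi\,\varphi(Y)|+|\mathbb E\,\tilde\Xi\,\varphi(Y)|\lesssim\sqrt{\epsilon_n/d}\qquad\text{for all continuous }\varphi\text{ with }|\varphi|\le w.\tag{4.14}$$

*Step 3: cancellation of the first-order terms.* Write $\approx$ for equality up to a term of $L^1$ norm $O(\epsilon_n)$. We claim that
$$1-VY\approx n^{-1/2}\tilde\Xi+\kappa'(Y)\Xi,\qquad\sqrt d\,(e^{-2\Delta}-1)\approx2\sqrt d\,\kappa(Y)\Xi.\tag{4.15}$$
By (4.7) and (4.11), the discarded terms are of three kinds.

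- The errors of truncation and linearization satisfy $|V\Delta-V\Delta_0|\le|\Delta_0||V\Delta_0|$ and $\sqrt d\,|e^{-2\Delta}-1+2\Delta_0|\lesssim\sqrt d\,\Delta_0^2$. Both are controlled by (4.12).
- The terms $n^{-1/2}\mathbb E\tilde Q$, $\kappa'(\ell)(V\ell-1)\Xi$, $\kappa(\ell)V\Xi$, $V\Omega$ and $\sqrt d(\Omega-\mathbb E\Omega)$ are controlled by Lemma 4.4.
- Replacing $\ell$ by $Y$ inside $\kappa$ and $\kappa'$ costs $O(\sqrt d\,r\,w(\ell)|\Xi||\Delta_0|)$, which has mean $O(r\sqrt{\epsilon_n})$.

This proves (4.15).

Now take $T=1$ and $|\varphi|\le1$ in (4.13). Then $f_1$ and $f_2$ are bounded and continuous, so (4.15) gives
$$\mathbb E\varphi(Y)-\bar\varphi=n^{-1/2}\,\mathbb E\big[\tilde\Xi f_1(Y)\big]+\mathbb E\big[\Xi\,(\kappa'f_1)(Y)\big]+2\sqrt d\;\mathbb E\big[\Xi\,(\kappa f_2)(Y)\big]+O(\epsilon_n).$$
The functions $f_1$, $\kappa'f_1/r$ and $\kappa f_2/r$ are $O(w)$. By (4.14), the right side is $O(r\sqrt{\epsilon_n}+\epsilon_n)=O(\epsilon_n)$. Approximating indicators of half-lines by continuous functions, we conclude that
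$$\sup_y|\mathbb P(Y^\pm\le y)-\Psi(y)|\lesssim\epsilon_n.\tag{4.16}$$

*Step 4: conclusion.* The events $\{\Omega>1\}$ and $\{|\Delta_0|>1\}$ have probability $O(\epsilon_n)$. Outside these events and $\{R>\delta\}$, Eq. (4.10) gives $\tau_n(R)>0$ and
$$Y^--\mathbb E\Omega\le\log\frac{\tau_n(R)}{\sigma_n}\le Y^++\mathbb E\Omega,\qquad\text{where }\mathbb E\Omega\lesssim\epsilon_n.$$
The function $\tau_n(s)/s$ is nondecreasing. So when $\tau_n(R)>0$, we have $R\le s$ if and only if $\tau_n(R)\le\tau_n(s)$. The proposition follows from (4.16). ∎

### 4.3 Averaging over the radii

*Proof of Theorem 2.5.* Fix $s>0$ and put
$$x=\frac{\sqrt n\,\tau(s)}\sigma,\qquad m=\min\{\sqrt d,1/r\},\qquad S=\frac{s}{\sigma x}A-\frac{A'}{2\sigma^2\sqrt n}.$$
Then $x_n=(\sigma x+sA)/\sigma_n$ and $s\le r\max(1,x)$. By the symmetry of $N$, the corrected law gives the ball of radius $s$ probability $\mathbb E\,\Gamma(xe^{\eta N})$. In view of (2.1), (4.1) and Propositions 4.2 and 4.3, it suffices to show for both signs that
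$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\Gamma(x_ne^{\pm C\epsilon_n})\big]=\mathbb E\,\Gamma(xe^{\eta N})+O(m\omega_n).\tag{4.17}$$
We fix $\epsilon$ in the definition of $\mathcal G$ as a sufficiently small constant. Note that $\mathbb E\epsilon_n\lesssim\omega_n$.

*Case 1: $x\notin[\frac12,2]$.* On $\mathcal G$,
$$x_ne^{\pm C\epsilon_n}=x+xS+O((1+x)\epsilon_n),\qquad|xS|\lesssim(1+x)r\Lambda.$$
For small $\epsilon$ this point lies within $(1+x)/10$ of $x$. Taylor's formula and (2.5) give
$$\Gamma(x_ne^{\pm C\epsilon_n})=\Gamma(x)+\Gamma'(x)xS+O(\epsilon_n).$$
Since $\mathbb ES=0$, the middle term contributes $O(r\,\mathbb E[\Lambda\mathbf 1_{\mathcal G^c}])=O(r\sqrt{\omega_n})=O(\omega_n)$. So the left side of (4.17) is $\Gamma(x)+O(\omega_n)$. The same expansion on $\{|\eta N|\le1/20\}$ gives $\mathbb E\,\Gamma(xe^{\eta N})=\Gamma(x)+O(r^2)$. This proves (4.17).

In the remaining cases $x\in[\frac12,2]$. Put $u=\log x$. On $\mathcal G$ we have $\log x_n=u+S+O(\epsilon_n)$. Since $\Psi$ is monotone, it suffices to prove for each constant $C$ that
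$$\mathbb E\,\Psi(u+S\pm C\omega_n\Lambda^2)=\mathbb E\,\Psi(u+\eta N)+O(m\omega_n).\tag{4.18}$$
The variable $S$ is $n^{-1/2}$ times a sum of centered i.i.d. variables with third absolute moment $O(r^3)$. Let $\eta_x^2=\operatorname{Var}S$, so that $\eta_1=\eta$. We have $s/x\asymp r$ and $|s/x-r|\lesssim r|u|$. Together with (2.3), this gives
$$\eta_x\asymp r,\qquad|\eta_x-\eta|\lesssim r|u|.\tag{4.19}$$

*Case 2: $x\in[\frac12,2]$ and $d\le r^{-2}$.* By (2.4), $\|\Psi^{(j)}\|_\infty\lesssim d^{j/2}$ for $j=1,2,3$, and $|y\Psi''(y)|\lesssim\sqrt d$. Removing the shift $C\omega_n\Lambda^2$ therefore costs $O(\sqrt d\,\omega_n)$. Replacing the summands of $S$ one at a time by Gaussians, as in Lindeberg's method, turns $S$ into $\eta_xN$ at a cost
$$O(d^{3/2}r^3n^{-1/2})=O(\sqrt d\,r^2).$$
It remains to replace $\eta_x$ by $\eta$. For $t\asymp r^2$,
$$\frac{\partial}{\partial t}\mathbb E\Psi(u+\sqrt tN)=\frac12\mathbb E\Psi''(u+\sqrt tN),\qquad|u|\,\mathbb E|\Psi''(u+\sqrt tN)|\lesssim\sqrt d+rd\lesssim\sqrt d.$$
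By (4.19), this replacement costs $O(\sqrt d\,r^2)$. Thus (4.18) holds.

*Case 3: $x\in[\frac12,2]$ and $d>r^{-2}$.* For any real $y$, Proposition 4.2(1) gives
$$\mathbb P(|S-y|\le C\omega_n\Lambda^2)\le\sum_{j=1}^2\mathbb P(|S-y|\le4C\omega_n\Lambda_j^2)\lesssim\frac{\omega_n}r+n^{-1/2}\lesssim\frac{\omega_n}r.$$
For the second inequality, condition on the half of the sample that determines $\Lambda_j$, and apply the classical Berry–Esseen theorem to the other half of $S$. Applying that theorem also to the whole of $S$, we obtain uniformly in $y$
$$\mathbb P(y\le u+S\pm C\omega_n\Lambda^2)=\Phi\Big(\frac{u-y}{\eta_x}\Big)+O\Big(\frac{\omega_n}r\Big).$$
By (4.19),
$$\Big|\Phi\Big(\frac{u-y}{\eta_x}\Big)-\Phi\Big(\frac{u-y}{\eta}\Big)\Big|\lesssim|u|\,e^{-c(u-y)^2/r^2}\lesssim r+|y|.$$
Integrate both displays against $d\Psi(y)$. Since $\int|y|\,d\Psi\lesssim d^{-1/2}\le r\le\omega_n/r$, we obtain (4.18). This completes the proof. ∎

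**Remark 4.6.** Rotational symmetry is what reduces the problem to the scalar $R$, and what makes $|W|^2-\sigma_n^2$ an eigenfunction of the Laplacian on the space of directions. We leave open the critical dimension for distributions without this symmetry.
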